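# Minimax Finite Time Recovery of Balanced Realizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how well the balanced realization of a single-input single-output linear time invariant (LTI) system can be learned from one trajectory of length $T$. Following Sarkar, Rakhlin and Dahleh, error is measured in operator norm after an orthogonal change of basis. Consider systems of order $n\ge2$ with a fixed stability margin, $\mathcal H_\infty$ norm at most $\beta$, noise gain at most $\beta R$, and nonzero Hankel singular values at least $\sigma\le\beta/3$. Put $\tau=T\sigma^2/(\beta R)^2$. For white Gaussian inputs, once $\tau$ exceeds $n$ by a polylogarithmic factor, the minimax error is
$$\min\{(n/\tau)^{1/2},\ (n/\tau^2)^{1/5}\}.$$
Thus the parametric rate becomes optimal only at $\tau\approx n^3$. Before that point, least squares followed by Ho–Kalman can lose a polynomial factor. Our estimator does not need to know $n$, but we do not show that it is computationally efficient. We also prove a lower bound of order $\min\{(n/\tau)^{1/2},\tau^{-1/3}\}$ for all adaptive inputs of unit power.

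## 1 Introduction

Finite time identification asks how much data is needed to learn a system
$$X_{t+1}=AX_t+BU_t+\eta_{t+1},\qquad Y_t=CX_t+w_t\tag{1}$$
when only $\{U_t,Y_t\}_{t=1}^T$ is observed. The state has no preferred coordinates, so the usual target is a balanced realization, up to an orthogonal transformation.

Sarkar, Rakhlin and Dahleh [1] estimate the Hankel matrix by least squares and factor it. For order $n$ and fixed conditioning, their operator norm bound on the parameters is about $n/\sqrt T$. Their lower bound does not involve $n$, and they suggest that the order matters only through the smallest Hankel singular value. Counting parameters suggests a third answer, $\sqrt{n/T}$. We show that none of the three describes the minimax rate at all sample sizes.

**Example 1.** Let $A$ be the $n\times n$ matrix with ones on the superdiagonal, $B=\sqrt n\,e_{n-1}$ and $C=e_0^\top/\sqrt n$, with standard Gaussian noise. This is a delay: for $t>n$, $Y_t=U_{t-n}+\varepsilon_t$ with independent $\varepsilon_t\sim\mathcal N(0,2)$. All $n$ Hankel singular values equal one.

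Take $T=n^2$. The estimator of [1] with Hankel size $n$ has error at least of order $n^{-1/2}$. Ours has error $n^{-3/5}$ up to logarithms, and this is optimal over well-conditioned systems with impulse response of length $n$. When $T$ is $n$ times a large power of $\log n$, the two rates are an inverse power of $\log n$ and $n^{-1/5}$.

The gain comes from the change of basis. To accuracy $1/L$, we may rotate the state within each of $L$ frequency bands. Only a small Gram matrix per band survives these rotations, and a Gram matrix is easier to estimate than the vectors that form it.

### 1.1 Related Work

Oymak and Ozay [2] and the authors of [1] bound parameter error by Hankel error. Sun, Oymak and Fazel [3] obtain Hankel error $\tilde O(\sqrt{d/T})$ at Hankel size $d$ from $T$ rollouts. Djehiche and Mazhar [4] and Zheng, Jedra and Proutière [5] improve the guarantees for unknown order, again through the Hankel error. None of these parameter bounds is smaller than $\sqrt{n/T}$.

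Lee [6] gives nearly minimax rates for the impulse response. Existing lower bounds for parameters exploit a large output dimension [7] or ill-conditioning [8]. Sharp rates are known when the state is observed [9]. We know of no earlier matching bounds in $n$ for a hidden state.

Several ideas used here are borrowed:

- The square root gain in estimating a norm, and the random sign prior, come from Ingster's theory of testing [10].
- Removing bias with products of independent estimates is standard in functional estimation [11].
- Pumir, Singer and Boumal [12] recover a matrix up to rotation from a debiased Gram matrix.
- Cutting a spectrum into arcs is the Weyl–von Neumann–Berg device [13].
- Comparing a Hankel matrix with its shift is central to the inverse spectral theory in [14, 15].
- Lemma 2.2 is a form of the unitarity of the $SU(2)$ nonlinear Fourier transform; see [16].

## 2 Mathematical Preliminaries

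We identify a sequence $f=(f_0,f_1,\dots)\in\ell^2$ with $\sum f_kz^k$, and write $\|f\|_\infty$ for its maximum modulus on the unit circle. Unmarked norms are Euclidean or operator norms. The standard basis is $e_0,e_1,\dots$, the forward shift is $S$, and $P_+$ keeps the nonnegative frequencies of a function on the circle. Real spaces are complexified when needed.

The sign $\lesssim$ hides absolute constants, and $\kappa$ is a large absolute constant that may vary. The maximum modulus of a trigonometric polynomial of degree $d$ is at most twice its maximum on $\kappa d$ equally spaced points. We call a union bound over such points a *grid argument*.

For scalar input and output, let $g_k=CA^kB$ and $H=H_g=(g_{i+j})_{i,j\ge0}$. Then $H$ is symmetric, $S^*H=HS$ and $\|H\|\le\|g\|_\infty$. Its rank $n$ is the order. Let $K$ be its range and $P$ the orthogonal projection onto $K$. Negative powers of $|H|$ are taken on $K$.

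**Definition 1.** The balanced realization $M(g)$ is the following triple on $K$:
$$A_g=|H|^{-1/2}S^*|H|^{1/2},\qquad B_g=\operatorname{sgn}(H)|H|^{1/2}e_0,\qquad C_g^\top=|H|^{1/2}e_0.$$

In an eigenbasis of $H$ this is the realization used in [1]. The symmetric matrix $H_1=S^*H$ satisfies
$$H_1^2=HSS^*H=H^2-gg^\top.\tag{2}$$
Hence $\pm H_1\preceq|H_1|\preceq|H|$, which gives $\|A_g\|\le1$.

We need some standard facts about model spaces [17]. Let $\lambda_1,\dots,\lambda_n$ be the poles, with $|\lambda_j|\le\rho<1$, and let $\Theta(z)=\prod_j(z-\lambda_j)/(1-\lambda_jz)$ be their Blaschke product. Then
$$K=\ell^2\ominus\Theta\ell^2,\qquad (I-P)f=\Theta P_+(\bar\Theta f).$$
The space $K^+=K\oplus\mathbb R\Theta$ contains $e_0$, and $S^*K^+\subset K$. The eigenvalues of $S^*|_K$ are the poles. For an orthonormal basis $(f_j)$ of $K$ and $|z|=1$,
$$\sum_j|f_j(z)|^2=|\Theta'(z)|\le 2n/(1-\rho).\tag{3}$$

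**Definition 2.** Fix $\sigma>0$. For triples of equal dimension, let
$$\operatorname{dist}(M,M')=\min_{Q\text{ orthogonal}}\Big\{\|A-QA'Q^\top\|+\sigma^{-1/2}\big(\|B-QB'\|+\|C-C'Q^\top\|\big)\Big\}.$$
The distance is infinite if the dimensions differ.

The weight makes the distance invariant under scaling $g$ and $\sigma$ together. For $\sigma=1$ this is the parameter error of [1].

**Lemma 2.1.** Suppose $H_g$ and $H_{g'}$ have finite rank, their nonzero singular values are at least $\sigma/2$, and $\epsilon=\|H_g-H_{g'}\|\le\sigma/8$. Then their ranks agree, $\|P-P'\|\le1/2$, and $\operatorname{dist}(M(g),M(g'))\lesssim\epsilon/\sigma$.

The proof is in Appendix A. Our estimator is built from the *resolvent vectors*
$$x_t=(t-iH)^{-1}e_0=a_t+ib_t,\qquad t>0,$$
where $a_t,b_t$ are real vectors in $K^+$. Their energy is spread evenly over frequency.

**Lemma 2.2.** On the unit circle, $|a_t(z)|^2+|b_t(z)|^2=\|x_t\|^2$. In particular $\|x_t\|_\infty\le\sqrt2\|x_t\|$.

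*Proof.* We have $ta+Hb=e_0$ and $Ha=tb$. For $k\ge1$,
$$t\langle S^ka,a\rangle=-\langle HS^ka,b\rangle=-\langle Ha,S^kb\rangle=-t\langle b,S^kb\rangle.$$
So every nonconstant Fourier coefficient of $|a|^2+|b|^2$ vanishes. ∎

## 3 Contributions

Our results concern scalar systems under the assumptions of Section 4. Write
$$\tau=\frac{T\sigma^2}{\beta^2R^2},\qquad \phi=\min\Big\{\Big(\frac n\tau\Big)^{1/2},\Big(\frac n{\tau^2}\Big)^{1/5}\Big\},\qquad \Lambda=\frac{\log(8T/\delta)}{1-\rho}.$$

- With white Gaussian inputs and $\tau\ge n\Lambda^c$, where $c$ is an absolute constant, we recover the order and achieve error $\Lambda^c\phi$ with probability $1-\delta$. No gaps between the nonzero Hankel singular values are required (Theorem 5.1).
- In the same regime, for $n\ge2$ and $\beta\ge3\sigma$, every estimator has worst-case error at least of order $\phi$. With adaptive inputs of unit power, the error is still at least of order $\min\{\sqrt{n/\tau},\tau^{-1/3}\}$. So a rate $\tau^{-1/2}$ uniform in the order is impossible even with input design (Theorem 5.2).
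- On Example 1, for $T\ge\kappa n\log^2n$, the estimator of [1] with Hankel size $n$ has error at least of order $\sqrt{n/T}$. A sharper analysis of that estimator therefore cannot close the gap (Proposition 5.4).

## 4 Problem Formulation and Discussion

### 4.1 Data Generation

We observe $T$ steps of (1), with scalar $U_t,Y_t$, starting from $X_0=0$ and $U_0=0$.

**Assumption 1.** The noise variables $\eta_t,w_t$ are independent, centered, isotropic and subgaussian with parameter one. Except in Theorem 5.2(b), the inputs are i.i.d. $\mathcal N(0,1)$ and independent of the noise.

**Assumption 2.** The system belongs to the class $\mathcal M_n$ of systems of order $n$ with
$$\sigma_n(H)\ge\sigma,\quad \rho(A)\le\rho,\quad \|g\|_\infty\le\beta,\quad \sup_{|z|=1}\|C(zI-A)^{-1}\|\le\beta R.$$
The numbers $\sigma>0$, $\rho\in[0,1)$ and $\beta,R\ge1$ are known. The order is not.

Let $\mathcal G_n$ be the set of impulse responses of these systems. It is compact in $\|\cdot\|_\infty$, so the minima below exist.

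**Remark 1.** In [1], $R$ bounds the ratio of noise gain to input gain, which implies our last condition. When $\beta=3\sigma$, our hard instances satisfy their condition with $2R$ in place of $R$.

## 5 Algorithmic Details

The estimator has three steps.

(a) Estimate the space $K$, to accuracy about $\tau^{-1/2}$.

(b) Estimate a few resolvent vectors, with error about $\tau^{-1/2}$ in each fixed direction.

(c) Fit their Gram matrices band by band, and assemble the parameters.

In Sections 5.1–5.3 and Appendices B–C, we rescale the output so that $\sigma=1$. Then $\beta R=\sqrt{T/\tau}$, and $w_t$ has scale at most $\beta R$. We assume $n\le\bar n:=\lfloor\tau/\Lambda^c\rfloor$, where the absolute constant $c$ is chosen last. In particular $T\ge\tau\ge\Lambda^c$ and $\beta\le\sqrt T$.

| Symbol | Value | Role |
|---|---|---|
| $d$ | $\lceil\kappa(\bar n+\log T)/(1-\rho)\rceil$ | number of estimated lags |
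| $\nu^2$ | $\kappa\Lambda^3/\tau$ | variance per direction |
| $m$ | $8\lceil\kappa\Lambda\rceil^2$ | bandwidth used in step (a) |

### 5.1 State Space Estimation

Cut the trajectory into $\lceil\kappa\Lambda^2\rceil$ blocks of equal even length $2N$, discarding any remainder. From block $j$, which starts after time $t_j$, compute
$$(\hat g_j)_k=\frac1N\sum_{t=t_j+1}^{t_j+N}U_tY_{t+1+k},\qquad 0\le k<d.$$
Let $g^{[d]}$ be $g$ with all lags $k\ge d$ set to zero.

**Lemma 5.1.** We have $\sum_{k\ge d}|g_k|\le T^{-10}$. There are martingale differences $\xi_j$, with conditional covariance at most $\nu^2I$, such that with probability at least $1-\delta/2$,
$$\hat g_j=g^{[d]}+\xi_j\quad\text{for every }j.$$
Conditionally on the past, $\xi_j$ is a polynomial of degree at most two in Gaussian variables.

We may therefore analyze the estimator with $g^{[d]}+\xi_j$ in place of $\hat g_j$. We describe one run, which uses $O(\log T)$ blocks. All bounds are conditional on earlier blocks.

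**Algorithm 1 (state space).**

1. Choose $g^0\in\bigcup_{n'\le\bar n}\mathcal G_{n'}$ minimizing $\|\hat g_1-g^0\|_\infty$. Let $\hat n$ be its order and $\Theta_0$ its Blaschke product.
2. Among $g^\circ\in\mathcal G_{\hat n}$ with $\|g^\circ-g^0\|_\infty\le1/16$, minimize $\sum_{|k|\le m}|\langle\hat g_2-g^\circ,z^k\Theta_0\rangle|$.
3. Return $H^\circ=H_{g^\circ}$ and the projection $P^\circ$ onto its range.

**Proposition 5.1.** With probability at least $0.98$, we have $\hat n=n$ and $\|g^\circ-g\|_\infty\le1/8$, and $\tilde g=P^\circ g^{[d]}$ satisfies
$$\|\tilde g-g\|_\infty\le\kappa\Lambda^3\nu\le1/8.$$

Both proofs are in Appendix B. The reason for the fast rate is that a stability margin leaves only about $\Lambda$ significant power sums of the poles.

On this event $H_{\tilde g}$ has the same range as $H^\circ$, and its nonzero singular values are at least $7/8$. Lemma 2.1 gives
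$$\operatorname{dist}(M(g),M(\tilde g))\lesssim\Lambda^3\nu\le\Lambda^\kappa\phi.\tag{4}$$
In Sections 5.2–5.3 and Appendix C, the symbols $H,K,P,\Theta,x_t$ refer to $\tilde g$. Thus $K$, $P$ and $\Theta$ are known, and $\|H-H^\circ\|\le1/4$.

### 5.2 Resolvent Estimation

Fix $t>0$, and put $\mathcal R=(t-iH^\circ)^{-1}$ and $x_t^\circ=\mathcal Re_0$. The operator $\mathcal R$ preserves $K$ and has norm at most $(1+t^2)^{-1/2}$ there. Moreover,
$$x_t=x_t^\circ+i\mathcal R(H-H^\circ)x_t,\qquad\text{so}\qquad\|x_t-x_t^\circ\|\le\|x_t\|/4.\tag{5}$$
We iterate this equation, using fresh data in each factor. Take $k=\lceil\log T\rceil$ new blocks, numbered in time order, and set
$$\mathcal N_j=i\mathcal R(H_{P\hat g_j}-H^\circ),\qquad \check x_t=\sum_{j=0}^{k-1}\mathcal N_1\cdots\mathcal N_j\,x_t^\circ.$$

**Proposition 5.2.** For every fixed vector $w$,
$$\mathbb E|\langle w,\check x_t-x_t\rangle|^2\lesssim\frac{\nu^2\|w\|^2\|x_t\|^2}{1+t^2}.$$

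*Proof.* Let $\Xi_j=H_{P\xi_j}$. By (5), $x_t^\circ=x_t-\mathcal N_jx_t+i\mathcal R\Xi_jx_t$ for each $j$. Telescoping gives
$$\check x_t-x_t=\sum_{j=1}^k\mathcal N_1\cdots\mathcal N_{j-1}\,i\mathcal R\Xi_jx_t-\mathcal N_1\cdots\mathcal N_kx_t.\tag{6}$$
This vector lies in $K$, so we may take $w\in K$.

For $y$ determined by the past, (3) gives
$$\mathbb E\|\Xi_jy\|^2\le\nu^2\sum_l\|H_{f_l}y\|^2\le\frac{2n\nu^2}{1-\rho}\|y\|^2\le\frac{\|y\|^2}{16}.$$
Hence $w_j=\mathcal N_j^*\cdots\mathcal N_1^*w$ satisfies $\mathbb E\|w_j\|^2\le(4+4t^2)^{-j}\|w\|^2$. This controls the last term of (6), because $4^{-k}\le\nu^2$.

Next, $y^*\Xi_jx_t=\sum_l(P\xi_j)_l(\bar y*x_t)_l$, where $*$ is convolution. By Lemma 2.2, its conditional second moment is at most $2\nu^2\|y\|^2\|x_t\|^2$. Apply this with $y=\mathcal R^*w_{j-1}$. The terms of the sum in (6) are martingale differences, so their second moments add, and the resulting series is geometric. ∎

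### 5.3 Parameter Recovery

We first express the parameters through finitely many resolvent vectors. Put $\chi=1/(\kappa\log T)$ and $\omega=\sqrt2\chi/\pi$. Use the interlaced grids
$$\mathcal T=e^{\chi\mathbb Z}\cap[T^{-\kappa},T^\kappa],\qquad\mathcal S=e^{\chi/2}\mathcal T.$$
For any family of nonzero vectors $x_u=a_u+ib_u$ in $K^+$, indexed by $u\in\mathcal S\cup\mathcal T$, define the following. Sums run over $s\in\mathcal S$ and $t\in\mathcal T$.
$$\mathsf B=\omega\sum_ss^{3/2}b_s,\qquad\mathsf C^\top=\omega\sum_ss^{1/2}(e_0-sa_s),$$
$$p_t=\omega\sum_ss^{3/2}\frac{b_s-b_t}{t^2-s^2},\qquad q_t=\omega\sum_ss^{1/2}\frac{ta_t-sa_s}{t^2-s^2},$$
$$\mathsf A=\Big(P-\omega\sum_t\frac{t^{1/2}p_tb_t^\top}{\|x_t\|^2}\Big)S^*\Big(P-\omega\sum_t\frac{t^{1/2}a_tq_t^\top}{\|x_t\|^2}\Big).\tag{7}$$
Let $\mathsf M(x)$ be this triple compressed to $K$.

**Proposition 5.3.** Let $W$ be an orthogonal map of $K^+$ that fixes $e_0$ and $\Theta$. Suppose $\epsilon\le1/2$, $\|WS^*-S^*W\|\le\epsilon$ on $K^+$, and
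$$\|\hat x_u-Wx_u\|\le\frac{\epsilon\|x_u\|}{1+u}\quad\text{for all }u\in\mathcal S\cup\mathcal T.$$
Then $\operatorname{dist}(\mathsf M(\hat x),M(\tilde g))\le\Lambda^\kappa\epsilon+T^{-5}$.

So the vectors are needed only up to a rotation that nearly commutes with the shift. The next lemma shows that allowing a rotation reduces the dependence on dimension from $N$ to $\sqrt N$. Here $\|\cdot\|_1$ is the nuclear norm.

**Lemma 5.2.** Let $V\in\mathbb C^{N\times r}$ be fixed, and let $V_j=V+Z_j$ for $j=1,2$. Suppose each column $z$ of $Z_1$, and each column of $Z_2$ conditionally on $Z_1$, satisfies $\mathbb E|w^*z|^2\le\varsigma^2\|w\|^2$ for all $w$. Let $\hat V\in\mathbb C^{N\times r}$ minimize
$$\big\|\hat V^*\hat V-\tfrac12(V_1^*V_2+V_2^*V_1)\big\|_1.$$
Then $\mathbb E\min_{W\text{ unitary}}\|\hat V-WV\|_F^2\le10r^2\varsigma^2\sqrt N$.

Both proofs are in Appendix C.

To define frequency bands, use Clark's operator $\mathcal U=S^*+\Theta e_0^\top$ on $K^+$ (see [17]). It is orthogonal, because $S^*f\perp\Theta$ for $f\in K^+$. Its eigenvalues are simple: an eigenvector with $f_0=0$ would be an $\ell^2$ eigenvector of $S^*$ with a unimodular eigenvalue.

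Divide the open upper half circle into $L=\lceil1/\phi\rceil$ equal arcs. Let $E_b$ consist of the vectors in the spectral subspace of arc $b$ that are orthogonal to $e_0$ and $\Theta$. Then
$$K^+=E_0\oplus\bigoplus_{b=1}^L(E_b\oplus\bar E_b),\qquad e_0,\Theta\in E_0,\qquad\dim E_0\le4L+2.$$

Let $V$ be the matrix with columns $(1+u)a_u/\|x_u^\circ\|$ and $(1+u)b_u/\|x_u^\circ\|$, for $u\in\mathcal S\cup\mathcal T$. It has $r\lesssim\Lambda^2$ columns.

**Algorithm 2 (parameters).**

1. Apply Section 5.2 to two successive batches of blocks, obtaining estimates $V_1,V_2$ of $V$.
2. If $\tau\ge n^3$, set $\hat V=V_1$.
3. Otherwise apply Lemma 5.2 to the projections of $V_1,V_2$ on each $E_b$, obtaining $\hat V_b$. Set $\hat V=P_{E_0}V_1+\sum_b(\hat V_b+\overline{\hat V_b})$.
4. Undo the column scaling to obtain $\hat x$, and return $\mathsf M(\hat x)$.

If an operation is undefined, the run returns an arbitrary triple. Make $\lceil\kappa\log(2/\delta)\rceil$ runs on disjoint blocks. Let $\hat M$ be the output that is the center of the smallest dist-ball containing more than half of the outputs.

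**Theorem 5.1.** There is an absolute constant $c$ such that, under Assumptions 1 and 2, for $\delta\in(0,1)$ and $\tau\ge n\Lambda^c$,
$$\mathbb P\big(\operatorname{dist}(\hat M,M(g))\le\Lambda^c\phi\big)\ge1-\delta.$$

*Proof.* Consider one run on the event of Proposition 5.1. By Proposition 5.2 and (5), the errors in $V_1,V_2$ satisfy the hypothesis of Lemma 5.2 with $\varsigma\lesssim\nu$.

If $\tau\ge n^3$, take $W=I$. Then $\mathbb E\|\hat V-WV\|_F^2\lesssim rn\nu^2\le\Lambda^\kappa\phi^2$.

Otherwise $L\le n$ and $\sqrt{nL}\lesssim\tau\phi^2$. Let $W$ act as the identity on $E_0$, as the optimal unitary of Lemma 5.2 on $E_b$, and as its conjugate on $\bar E_b$. Then $W$ is real, and
$$\mathbb E\|\hat V-WV\|_F^2\lesssim r\nu^2L+r^2\nu^2\sum_{b=1}^L\sqrt{\dim E_b}\lesssim r^2\nu^2\sqrt{nL}\le\Lambda^\kappa\phi^2.$$
The map $W$ commutes with the operator obtained by rounding each nonreal eigenvalue of $\mathcal U$ to the center of its arc or conjugate arc. It also commutes with $\Theta e_0^\top$. Therefore $\|WS^*-S^*W\|\le2\pi/L\le2\pi\phi$.

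In both cases, Markov's inequality gives the hypotheses of Proposition 5.3 with probability $0.99$ and $\epsilon=\Lambda^\kappa\phi$. Here $\epsilon\le1/2$ for large $c$, since $\phi\le\Lambda^{-c/2}$. Together with (4), this shows that each run has error at most $\Lambda^\kappa\phi$ with conditional probability at least $0.97$.

By Azuma's inequality, more than half of the runs succeed with probability at least $1-\delta/2$. The triangle inequality then bounds the error of $\hat M$ by $3\Lambda^\kappa\phi$. Lemma 5.1 accounts for the remaining $\delta/2$. ∎

### 5.4 Parameter Estimation Lower Bound

**Theorem 5.2.** Let $n\ge2$ and $\beta\ge3\sigma$, and let the noise be standard Gaussian. There is an absolute $c_0>0$ with the following property. In each setting below, for every estimator $\hat M$, some system in $\mathcal M_n$ satisfies the stated bound with probability at least $1/3$.

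(a) If the inputs are i.i.d. $\mathcal N(0,1)$, $\tau\ge n$ and $T\ge n\log n$, then
$$\operatorname{dist}(\hat M,M(g))\ge c_0\phi.$$

(b) If $\tau\ge1$ and each $U_t$ is chosen from past data, possibly at random, with $\mathbb EU_t^2\le1$, then
$$\operatorname{dist}(\hat M,M(g))\ge c_0\min\{\sqrt{n/\tau},\ \tau^{-1/3}\}.$$

The proof is in Appendix D. For (a), we perturb a delay by an undetectable amount of energy in some of $L$ bands. The perturbation has size about $(nL)^{1/4}/\sqrt\tau$. A change of basis that moves it to other bands changes $A$ by at least about $1/L$. Equating the two quantities gives $\phi$.

Appendix D also proves the following.

**Proposition 5.4.** In Example 1, let $n\ge2$ and $T\ge\kappa n\log^2n$. Apply Algorithms 1 and 3 of [1] with Hankel size $n$: least squares with $T$ rows, then Ho–Kalman on the zero-padded estimate. With probability at least $0.9$, the output has error $\gtrsim\sqrt{n/T}$, where $\sigma=1$.

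## 6 Discussion

For scalar systems with a fixed stability margin and white inputs, Theorems 5.1 and 5.2 settle the dependence on order up to logarithms. Beyond the initial requirement $\tau\ge n\Lambda^c$, accuracy $\epsilon$ costs
$$T\approx\frac{\beta^2R^2}{\sigma^2}\min\Big\{\frac n{\epsilon^2},\frac{\sqrt n}{\epsilon^{5/2}}\Big\}.$$
The guarantee concerns the parameters. We make no claim that the transfer function of $\hat M$ is equally accurate.

Several questions remain open. We have not treated multiple inputs and outputs, the range below the initial requirement, or the sharp dependence on $1-\rho$. Algorithm 1 uses nonconvex searches, and we do not give a polynomial time version. Finally, we do not know whether designed inputs attain the rate $\tau^{-1/3}$ of Theorem 5.2(b).

## Appendix A. Perturbation Results: Proof of Lemma 2.1

We have $(I-P')P=(I-P')(H-H')H^{-1}P$, and likewise with the systems exchanged. Thus $\|P-P'\|\le4\epsilon/\sigma\le1/2$, and the ranks agree.

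The square roots of the positive parts of $H$ and $H'$ differ by
$$\frac1{2\pi i}\int z^{1/2}(z-H)^{-1}(H-H')(z-H')^{-1}\,dz.$$
The contour can be opened to the line $\operatorname{Re}z=\sigma/4$, where both resolvents have norm at most $1/|z|$. The integral is therefore $O(\epsilon/\sqrt\sigma)$. The negative parts are treated in the same way. This bounds the differences in $B$, in $C$ and in $O=|H|^{1/2}$.

Since $OA_g=S^*O$,
$$A_{g'}-P'A_g=O'^{-1}\big(S^*(O'-O)+(O-O')A_g\big).$$
Hence $\|A_{g'}-A_g\|\lesssim\epsilon/\sigma$ on $\ell^2$. Take $Q$ to be the orthogonal polar factor of $P|_{K'}$. It moves unit vectors by $O(\epsilon/\sigma)$, which proves the claim. ∎

## Appendix B. State Space Estimation Results

Write $\mu=1-\rho$.

**Proof of Lemma 5.1.** For $|z|=1+\mu/4$ and $|\lambda|\le\rho$,
$$\Big|\frac{z-\lambda}{1-\bar\lambda z}\Big|^2=1+\frac{(|z|^2-1)(1-|\lambda|^2)}{|1-\bar\lambda z|^2}\le3.$$
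So $|\Theta_j|\le2^n(1+\mu/4)^{-j}$. The function $\bar\Theta g$ has only negative frequencies, with coefficients bounded by $\beta$. Thus $|g_k|\le\beta\sum_{j>k}|\Theta_j|$, and the tail bound follows from the choice of $d$. Also $d\le N$ when $c$ is large.

Let $\mathcal F_j$ be generated by all the noise and by the inputs of blocks $1,\dots,j$. On block $j$ the output is $\mathsf GU+F$. Here $U$ is the block's own input, $\|\mathsf G\|\le\beta$, and $F$ is $\mathcal F_{j-1}$-measurable.

For $v\in\mathbb R^d$,
$$\langle v,\hat g_j\rangle=N^{-1}U^\top\mathsf V(\mathsf GU+F),$$
where $\mathsf V$ has $N$ nonzero rows, each a shift of $v$. The conditional mean is $\langle v,g^{[d]}\rangle$. The conditional variance is at most
$$N^{-2}\big(2\|\mathsf{VG}\|_F^2+\|\mathsf VF\|^2\big)\le\big(2\beta^2/N+\|F\|_\infty^2/N^2\big)\|v\|^2.$$

For fixed $z$, $F(z)$ is subgaussian with variance proxy $O(N\beta^2R^2)$. By a grid argument, $\|F\|_\infty^2\le\kappa N\beta^2R^2\Lambda$ in every block, with probability at least $1-\delta/2$.

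Define $\xi_j=\hat g_j-g^{[d]}$ when this bound holds in block $j$, and $\xi_j=0$ otherwise. The condition is $\mathcal F_{j-1}$-measurable, so $\xi_j$ has all the stated properties. ∎

**Lemma B.1.** If $g,g'\in\mathcal G_n$ and $\|g-g'\|_\infty\le1/8$, then $u=\Theta\bar\Theta'$ satisfies
$$\sum_{|k|>m}|k||u_k|\le T^{-10},\qquad\sum_k|u_k|\lesssim\sqrt m.$$

*Proof.* Let $\pi_k=\operatorname{tr}(S^{*k}|_K)$, the $k$th power sum of the poles. By Lemma 2.1, $X=P|_{K'}$ is invertible with $\|X^{-1}\|\le2$. On $K'$,
$$XS^{*k}-S^{*k}X=PS^{*k}(I-P).$$
The right side has norm at most $1/2$ there. Its rank is at most $k$, since $PS^{*k}$ vanishes on $z^k\Theta\ell^2$. Multiplying by $X^{-1}$ and taking traces gives $|\pi_k-\pi_k'|\le k$.

Expanding the logarithms of the Blaschke factors now gives
$$u=\exp\sum_{k\ge1}\gamma_k(z^k-z^{-k}),\qquad|\gamma_k|=\frac{|\pi_k-\pi'_k|}{k}\le\min(1,2n\rho^k).$$
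Write $m=8j_0^2$ with $j_0=\lceil\kappa\Lambda\rceil$. On the annulus $|\log|z||\le1/j_0$, the exponent has modulus at most
$$2ej_0+4n\sum_{k>j_0}e^{-\mu k/2}\le6j_0.$$
Cauchy's estimate gives $|u_k|\le e^{6j_0-|k|/j_0}$, which proves the first claim. The second follows from the first, $\|u\|=1$ and Cauchy–Schwarz. ∎

**Proof of Proposition 5.1.** We have $\mathbb E|\xi_1(z)|^2\le d\nu^2$, and Gaussian polynomials of degree two have exponential tails. By a grid argument, with probability $0.99$,
$$\|\xi_1\|_\infty\le\kappa\sqrt d\,\nu\log T\le1/40.$$
Then $\|g^0-g\|_\infty\le1/16$. So $\hat n=n$ by Lemma 2.1, $g$ is feasible in step 2, and $\|g^\circ-g\|_\infty\le1/8$.

Put $f=\bar\Theta_0(g-g^\circ)$. By the minimality of $g^\circ$ and Markov's inequality, with probability $0.99$,
$$\sum_{|k|\le m}|f_k|\lesssim m\nu.$$
Next write $\bar\Theta_0g=(\bar\Theta_0\Theta)(\bar\Theta g)$, and do the same for $g^\circ$. The second factor has only negative frequencies. Lemma B.1 therefore gives $\sum_{k>m}|f_k|\le2\beta T^{-10}$.

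Let $\Theta^\circ$ be the Blaschke product of $g^\circ$, and put $u=\Theta_0\overline{\Theta^\circ}$. Then
$$\|(I-P^\circ)g\|_\infty=\|P_+(uf)\|_\infty\le\Big(\sum_k|u_k|\Big)\sum_{k\ge-m}|f_k|+2\beta\sum_{k>m}k|u_k|\lesssim m^{3/2}\nu.$$
Finally, (3) gives $\|P^\circ(g-g^{[d]})\|_\infty\le\sqrt{2n/\mu}\,T^{-10}$. The total is $O(\Lambda^3\nu)$, which is at most $1/8$ for large $c$. ∎

## Appendix C. Parameter Recovery Results

**Proof of Proposition 5.3.**

*Quadrature.* Define
$$\varphi(\lambda)=\omega\sum_{t\in\mathcal T}\frac{t^{1/2}\lambda^2}{t^2+\lambda^2},\qquad\psi(\lambda)=\omega\sum_{t\in\mathcal T}\frac{t^{3/2}\lambda}{t^2+\lambda^2},$$
and define $\varphi_{\mathcal S},\psi_{\mathcal S}$ in the same way using $\mathcal S$.

For $\alpha\in\{1/2,3/2\}$, the function $e^{\alpha y}/(1+e^{2y})$ has integral $\pi/\sqrt2$. It is analytic and decays exponentially in $|\operatorname{Im}y|\le\pi/4$. The trapezoidal rule with step $\chi$ and any offset therefore has error $O(e^{-1/\chi})$ [18, Theorem 5.1].

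Substitute $y=\log(t/|\lambda|)$. For $|\lambda|\le2\sqrt T$, the terms omitted by truncating the grids form negligible geometric tails. So on that interval, $\varphi$ and $\varphi_{\mathcal S}$ are within $T^{-10}$ of $|\lambda|^{1/2}$. Likewise $\psi$ and $\psi_{\mathcal S}$ are within $T^{-10}$ of $\operatorname{sgn}(\lambda)|\lambda|^{1/2}$.

*Exact vectors.* Put $G_t=(t^2+H^2)^{-1}$. Then $a_t=tG_te_0$, $b_t=HG_te_0$ and $\|x_t\|^2=e_0^\top G_te_0$. Consequently
$$\mathsf B=\psi_{\mathcal S}(H)e_0,\qquad\mathsf C^\top=\varphi_{\mathcal S}(H)e_0,\qquad p_t=G_t\mathsf B,\qquad q_t=G_t\mathsf C^\top,$$
where the last two identities use $G_sG_t=(G_s-G_t)/(t^2-s^2)$. In particular $\mathsf B$ and $\mathsf C$ have error at most $T^{-10}$.

By (2) and the Sherman–Morrison formula,
$$(t^2+H_1^2)^{-1}=G_t+\frac{b_tb_t^\top}{t^2\|x_t\|^2}.$$
Also $H_1b_t=S^*(e_0-ta_t)=-tS^*a_t$. It follows that
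$$\varphi(H_1)=\varphi(H)-\omega\sum_t\frac{t^{1/2}b_tb_t^\top}{\|x_t\|^2},\qquad
\psi(H_1)=S^*\Big(\psi(H)-\omega\sum_t\frac{t^{1/2}a_tb_t^\top}{\|x_t\|^2}\Big).$$

Let $O=|H|^{1/2}$ and $\tilde O=\operatorname{sgn}(H)O$. Then $A_{\tilde g}=O^{-1}H_1\tilde O^{-1}$, and $\|H_1-\varphi(H_1)\psi(H_1)\|\le T^{-9}$. Moreover $O^{-1}b_t=G_tB_{\tilde g}$ and $\tilde O^{-1}b_t=G_tC_{\tilde g}^\top$.

On $K$ we have $\|t^{1/2}G_t^{1/2}\|\le1$, and $\|G_t^{1/2}e_0\|=\|x_t\|$. Therefore
$$t^{1/2}\|p_t-O^{-1}b_t\|\le T^{-10}\|x_t\|,\qquad t^{1/2}\|q_t-\tilde O^{-1}b_t\|\le T^{-10}\|x_t\|.$$
Substituting these expressions into $O^{-1}\varphi(H_1)\psi(H_1)\tilde O^{-1}$ gives $\|\mathsf A(x)-A_{\tilde g}\|\le T^{-6}$.

*Perturbed vectors.* The norm $\|x_s\|$ decreases in $s$, and $s\|x_s\|$ increases. So $s\|x_s\|\le\max(s,t)\|x_t\|$. Interlacing gives $|t^2-s^2|\gtrsim\chi\max(s,t)^2$.

Expand the two sums in (7) into $O(\Lambda^4)$ rank one terms, and bound each real or imaginary part by the norm of the whole vector. Each term is then at most
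$$\omega^2\frac{\sqrt{st}\,\max(s,t)}{|t^2-s^2|}\lesssim1.$$
Relative errors $\epsilon\le1/2$ in the vectors change each term by $O(\epsilon)$. The same holds for the family $Wx$, which has the same norms. Hence both outer factors in (7) have norm at most $\Lambda^\kappa$, and
$$\|\mathsf A(\hat x)-\mathsf A(Wx)\|\le\Lambda^\kappa\epsilon.$$
Since $s\|x_s\|\le1$, the corresponding changes in $\mathsf B$ and $\mathsf C$ are at most $\epsilon\,\omega\sum_ss^{1/2}/(1+s)\lesssim\epsilon$.

*Rotation.* The map $W$ preserves $K$ and fixes $e_0$. Replacing $x$ by $Wx$ therefore rotates $\mathsf B$ and $\mathsf C$, and conjugates each outer factor in (7). This gives
$$\|\mathsf A(Wx)-W\mathsf A(x)W^\top\|\le\Lambda^\kappa\|WS^*-S^*W\|.$$
Take $Q=W|_K$ in Definition 2. ∎

**Proof of Lemma 5.2.** Let $\Pi$ project onto the range of $V$. Put $Z=(Z_1+Z_2)/2$ and $\tilde V=V+\Pi Z$. The linear terms cancel in
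$$\tfrac12(V_1^*V_2+V_2^*V_1)-\tilde V^*\tilde V=\tfrac12(Z_1^*Z_2+Z_2^*Z_1)-Z^*\Pi Z.$$
By hypothesis, $\mathbb E\|Z_1^*Z_2\|_F^2\le r^2N\varsigma^4$ and $\mathbb E\|\Pi Z\|_F^2\le r^2\varsigma^2$. The minimality of $\hat V$ then gives
$$\mathbb E\|\hat V^*\hat V-\tilde V^*\tilde V\|_1\le4r^2\varsigma^2\sqrt N.$$

Write $|V|=(V^*V)^{1/2}$. The Procrustes formula gives
$$\min_W\|\hat V-W\tilde V\|_F^2=\|\hat V\|_F^2+\|\tilde V\|_F^2-2\big\||\tilde V||\hat V|\big\|_1\le\big\||\hat V|-|\tilde V|\big\|_F^2.$$
Now use the Powers–Størmer inequality [19], which states that $\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_1$ for $X,Y\succeq0$. The triangle inequality and the bound on $\Pi Z$ finish the proof. ∎

## Appendix D. Parameter Estimation Lower Bound

### D.1 The hard systems

Work on $\mathbb R^n$, with $S$ the truncated shift and $J$ the reversal matrix. Fix a small absolute constant $\theta$. Constants hidden by $\lesssim$ do not depend on $\theta$.

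Call $h\in\mathbb R^n$ *admissible* if $h_0=0$ and $\|h\|_\infty\le\theta$. Put $g^h=2\sigma J(e_0+h)$. Its Hankel matrix is $2\sigma(J+E)$, where $E=H_{Jh}$ and $\|E\|\le\theta$. Realize it by
$$A=D^{-1}S^*D,\quad B=D^{-1}g^h,\quad C=e_0^\top D,\qquad D=\frac{\beta R}{\sqrt2}\operatorname{diag}(1,n^{-1/2},\dots,n^{-1/2}).$$
This system lies in $\mathcal M_n$ for every $\rho$.

Since $CA^k=D_{kk}e_k^\top$, each coordinate of each $\eta_t$ enters at most one output. The output disturbances are thus independent Gaussians. Their variances are at least $\beta^2R^2/2$ and do not depend on $h$.

Let $\Gamma=(J+E)^2$. The balanced parameters are
$$A_h=\Gamma^{-1/4}S^*\Gamma^{1/4},\qquad c_h:=C_{g^h}^\top/\sqrt{2\sigma}=\Gamma^{1/4}e_0.$$

**Lemma D.1.** For admissible $h$,
$$\|A_h-S^*\|\lesssim\|h\|,\qquad\|\Gamma^{1/2}e_0-e_0-h/2\|\lesssim\theta\|h\|,\qquad\|A_h^\top A_hc_h-h/2\|\lesssim\theta\|h\|.$$

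*Proof.* Put $y=e_{n-1}+Jh$. Since $Ee_{n-1}=0$, we have $\Gamma e_0=e_0+h+EJh$. Multiplying (2) on the right by $S^*$ gives
$$S^*\Gamma-\Gamma S^*=(S^*\Gamma e_0)e_0^\top-y(Sy)^\top.$$
This has norm at most $3\|h\|$. As $\|\Gamma-I\|\le3\theta$, the power series of $\Gamma^{1/4}$ gives the first bound.

The second bound follows from $\Gamma^{1/2}-I=\frac12(\Gamma-I)-\frac12(\Gamma^{1/2}-I)^2$. It implies
$$A_hc_h=\Gamma^{-1/4}S^*\Gamma^{1/2}e_0=S^*h/2+O(\theta\|h\|).$$
Multiply by $A_h^\top=S+O(\theta)$ and use $h_0=0$ to get the third bound. ∎

We use Assouad's argument in the following form. Let $v$ be uniform on $\{0,1\}^L$. Suppose that for each $b$, the laws of the data given $v_b=0$ and given $v_b=1$ are within $0.1$ in total variation. Then every decoder has expected Hamming error at least $0.45L$. Hence its error is at least $L/8$ with probability at least $0.37$.

We decode $\hat M$ by the nearest admissible member of a finite family. It therefore suffices to separate members whose labels differ in at least $L/8$ places. Below, $c_1$ is a small absolute constant chosen after $\theta$.

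### D.2 Proof of Theorem 5.2(b)

Put $L=\min(n-1,\lceil\tau^{1/3}\rceil)$, $a=c_1/\sqrt\tau$ and $\epsilon=a\sqrt L$. Let $h=a\sum_{b=1}^L(-1)^{v_b}e_b$. Then $\|h\|_\infty\le L\epsilon\le3c_1$, so $h$ is admissible.

*Testing.* Changing one bit changes one Markov parameter by $4\sigma a$. By the chain rule, the Kullback–Leibler divergence is at most $16a^2\tau$ for any allowed input policy. Pinsker's inequality gives total variation at most $0.1$.

*Separation.* Let two members $h,h'$ be at distance $\Delta$. Align them optimally, and call their parameters $(A,c)$ and $(A',c')$. Let $\mathcal O$ have rows $c^\top A^k$ for $0\le k<L$, and define $\mathcal O'$ likewise. These are rows of $\Gamma^{1/4}$ up to rotation, so $\|\mathcal O\|\le2$. We have
$$c^\top A^k-c'^\top A'^k=(c-c')^\top A'^k+\sum_{j<k}c^\top A^{k-1-j}(A-A')A'^j.$$
For each $j$, the summands are the rows of a shifted copy of $\mathcal O(A-A')A'^j$. Hence $\|\mathcal O-\mathcal O'\|\le3L\Delta$.

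The entries of $\mathcal OAc$ are $(\Gamma^{1/2}e_0)_k$ for $1\le k\le L$. Also $\|A'c'\|\lesssim\epsilon$ and $\|Ac-A'c'\|\le3\Delta$. Lemma D.1 now yields
$$\|h-h'\|\lesssim\theta\epsilon+(1+L\epsilon)\Delta.$$
If the labels differ in at least $L/8$ places, the left side is at least $\epsilon/\sqrt2$. So $\Delta\gtrsim\epsilon$, which proves (b). ∎

### D.3 Proof of Theorem 5.2(a)

Part (b) covers $\tau\ge n^3$, and it covers $n<32$. So assume $n\ge32$ and $n\le\tau<n^3$. Then $1/n\le\phi\le n^{-1/5}$. Put
$$L=\lceil1/(32\phi)\rceil\le n/16,\qquad N=\lfloor n/(4L)\rfloor-1\ge n/(8L),\qquad\epsilon=c_1\phi.$$

*The family.* The matrix $X=(S+S^*)/2$ has eigenvalues $\cos(\pi j/(n+1))$. Among the indices $j\in[n/4,3n/4]$, choose $L$ groups of $N+1$ consecutive indices, with $N+1$ unused indices between neighboring groups. Eigenvalues in different groups are $\gtrsim1/L$ apart.

In the span of group $b$, choose orthonormal vectors $f_{b1},\dots,f_{bN}$ orthogonal to $e_0$. With independent random signs $\zeta_{bj}$, set
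$$h=a\sum_{b=1}^Lv_b\sum_{j=1}^N\zeta_{bj}f_{bj},\qquad a=\epsilon/\sqrt{NL}.$$
Then $\|h\|\le\epsilon$. For $|z|=1$, Bessel's inequality shows that $h(z)$ has variance proxy at most $a^2n\le8\epsilon^2$. By a grid argument, $\|h\|_\infty\le\kappa\epsilon\sqrt{\log n}\le\theta$ with probability $0.99$.

*Separation.* Take admissible $h,h'$ whose labels differ in at least $L/8$ places. Let $\Delta$ be their distance and $Q$ an optimal rotation. By Lemma D.1,
$$\|h-Qh'\|\lesssim\Delta+\theta\epsilon,\qquad\|XQ-QX\|\lesssim\Delta+\epsilon.$$
After exchanging $h$ and $h'$ if necessary, at least $L/16$ groups have $v_b=1$ and $v_b'=0$. Let $\Pi$ project onto these groups and $\Pi'$ onto the other groups.

The Bhatia–Davis–McIntosh inequality [20] states that $\|Z\|\le\frac\pi{2\gamma}\|X_1Z-ZX_2\|$ for Hermitian $X_1,X_2$ whose spectra are at distance at least $\gamma$. It gives $\|\Pi Q\Pi'\|\lesssim L(\Delta+\epsilon)$. Since $h'=\Pi'h'$ and $L\epsilon\le2c_1$,
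$$\epsilon/4\le\|\Pi h\|\le\|h-Qh'\|+\epsilon\|\Pi Q\Pi'\|\lesssim\Delta+(\theta+c_1)\epsilon.$$
Thus $\Delta\gtrsim\epsilon$.

*Testing.* Let $\mathbf U$ be the $T\times n$ matrix of lagged inputs. Split the input into pieces $U^{(j)}$ of length $n$. Convolutions of alternate pieces with a vector in $\mathbb R^n$ have disjoint supports, so
$$\|\mathbf U\|^2\le2\sup_{|z|=1}\sum_j|U^{(j)}(z)|^2.$$
At each $z$, the summands are independent and subexponential at scale $n$. Bernstein's inequality and a grid argument give $\|\mathbf U\|^2\lesssim T+n\log n\lesssim T$ with probability $0.99$.

On this event the outputs can be simulated from $\mathbf U$ and $y=h+\mathcal N(0,s^2I)$, where $s^2=1/(\kappa\tau)$. Indeed, $4\sigma^2s^2\mathbf U\mathbf U^\top$ is dominated by the disturbance covariance. So we can add independent Gaussian noise to $2\sigma\mathbf UJ(e_0+y)$ to obtain the correct law.

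It remains to treat the observation $y$, in which the groups are independent. Within one group, the $\chi^2$ divergence of the law given $v_b=1$ from the law given $v_b=0$ is
$$\cosh(a^2/s^2)^N-1\le\exp\big(Na^4/(2s^4)\big)-1.$$
Since $\phi^5=n/\tau^2$,
$$\frac{Na^4}{s^4}\lesssim\frac{\tau^2\epsilon^4}{nL}\lesssim c_1^4\,\frac{\tau^2\phi^5}{n}=c_1^4.$$
So the total variation distance is at most $0.1$, and Assouad's argument applies. Removing the two exceptional events leaves probability at least $0.35$ that $h$ is admissible and the error is $\gtrsim\epsilon$. Some admissible $h$ therefore satisfies (a). ∎

### D.4 Proof of Proposition 5.4

Put $u_l=(U_{l-1},\dots,U_{l-n})^\top$ and $\tilde\varepsilon_l=(\varepsilon_l,\dots,\varepsilon_{l+n-1})^\top$, for $n<l\le n+T$. The least squares estimate is
$$\hat H=J+ZV^{-1},\qquad Z=\frac1T\sum_l\tilde\varepsilon_lu_l^\top,\qquad V=\frac1T\sum_lu_lu_l^\top.$$
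Let $\alpha=\sqrt{n\log n/T}$. By [4, Theorem 2.1], for an i.i.d. standard Gaussian sequence in $\mathbb R^2$, the sample covariance of $T$ consecutive windows of length $n$ is within $O(\alpha)$ of the identity with probability $0.99$. Applied to $(U_t,\varepsilon_{t+n}/\sqrt2)$, this gives $\|Z\|+\|V-I\|\lesssim\alpha$.

Put $\Gamma=\hat H\hat H^\top$. Up to rotation, the zero-padded Ho–Kalman step returns $\hat A=\Gamma^{-1/4}S^*\Gamma^{1/4}$ and $\hat C^\top=\Gamma^{1/4}e_0$. Hence
$$\hat A\hat C^\top=\tfrac12y+O(\alpha^2),\qquad y=S^*(Ze_{n-1}+JZ^\top e_0).$$
For $1\le i<n$,
$$y_{i-1}=\frac1T\sum_l(\varepsilon_{l+i}U_{l-n}+\varepsilon_lU_{l-n+i}).$$
The two lags are different, so this entry has variance $4/T$.

For a Gaussian polynomial $p$ of degree four, the Carbery–Wright inequality [21] gives $\mathbb P(|p|\le x\,\mathbb E|p|)\lesssim x^{1/4}$. Applied to $\|y\|^2$, it gives $\|y\|\gtrsim\sqrt{n/T}$ with probability $0.99$. This dominates the $O(\alpha^2)$ term when $T\ge\kappa n\log^2n$.

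The true balanced realization has $A_gC_g^\top=0$, and $\|\hat A\|\le2$. Therefore $\|\hat A\hat C^\top\|\le3\operatorname{dist}(\hat M,M(g))$, which proves the claim. ∎
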